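\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbb X}
\newcommand{\W}{\mathbb W}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\phi}{\varphi}

\title{Loss of moments under spatial projection\\ in linear neural fields with random data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
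\maketitle

\begin{abstract}
Linear neural fields with random data, and their spatial projections, are known to be $L^p$-regular when the synaptic kernel has exponential moments of all orders and the other data are $L^p$-regular. We show that for the projected problem this kernel condition cannot be weakened, even if the exact solution is bounded and the projectors are tailored to the kernel. We construct a smooth, everywhere inhibitory kernel, multiplied by one nonnegative random gain, and a smooth random initial condition, for which the exact solution has a deterministic bound. Yet every sequence of deterministic finite-rank projectors that converges on continuous functions in some spatial $L^q$ norm, $q>2$, eventually produces an eigenvalue with positive real part. For a lognormal gain, all sufficiently fine projected solutions then have no finite moment of positive order at any positive time. We also show that the restriction $q>2$, and the absence of exponential moments of the gain, are needed for such an example.
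\end{abstract}

\section{Introduction}
Uncertainty quantification (UQ) for a spatially-extended model usually begins with a discretisation in space, after which one computes statistics of the discretised solution. This presupposes that the statistics survive the first step. For cortical models the issue is natural, because many physiological quantities, including synaptic strengths, are approximately lognormal \cite{BM}, and lognormal variables have no exponential moments.

This paper gives a linear neural field whose solution is bounded, but whose moments are destroyed by every projection scheme in a broad class. The class contains all schemes that converge strongly on the space of continuous functions.

\subsection*{The model, and known integrability results}
We consider, on a compact cortex $D\subset\R^d$,
\begin{equation}\label{eq:NF}
 \partial_tu(x,t,\omega)=-u(x,t,\omega)+\int_Dw(x,x',\omega)u(x',t,\omega)\,dx',
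 \qquad u(x,0,\omega)=v(x,\omega).
\end{equation}
Avitabile, Cavallini, Dubinkina and Lord \cite{ACDL} treat this problem, with forcing, in the phase spaces $C(D)$ and $L^2(D)$. They also treat its semi-discretisation by an arbitrary finite-rank projector $P_n$, in the framework of \cite{Av}. For essentially bounded $w$ they prove that $L^p$-regular data give an $L^p$-regular solution $u$, and an $L^p$-regular projected solution $u_n$ \cite[Theorems 4.5 and 6.3]{ACDL}. Their estimates also apply if the norm of $w$ has exponential moments of all orders \cite[Hypothesis 4.4]{ACDL}. Under their hypotheses, as they point out, projection has no effect on integrability. The analysis of stochastic collocation in \cite{ACDL2} rests on these results, and assumes bounded kernels in the linear case.

The exponential condition is clearly needed for a constant excitatory kernel. It is far from necessary for the exact problem when the coupling is inhibitory. One would therefore hope for a theorem of the following kind: if $u$ is $L^p$-regular, then so is $u_n$, at least for a well-chosen convergent scheme. We show that in $C(D)$ there is no such theorem.

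It is well known that a particular discretisation can destroy stability or moments. Examples are projection-based model reduction \cite{Em}, stochastic Galerkin projection \cite{PA}, and Euler's method for superlinear stochastic equations \cite{HJK}. For asymptotically stable matrices, stability can be restored by changing the projector \cite{Pu}. Our obstruction applies to all projectors in the class at once.

The closest mathematical antecedent is the failure of the approximation property, proved by Enflo \cite{En} and Davie \cite{Da}. By a result of Grothendieck (see \cite[Section 1.e]{LT}), it yields a continuous kernel $k$ whose integral operator $A$ has $A^2=0$ and $\int k(x,x)\,dx=1$. If $P_n\to I$ strongly on continuous functions, then $\operatorname{tr}(P_nA)\to1$, so $P_nA$ eventually has an unstable eigenvalue. The semigroup of that operator is unbounded. Moreover, no smooth kernel can be obtained in this way, since its diagonal integral is the sum of its eigenvalues by Lidskii's theorem \cite{GK}.

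We borrow from Enflo the comparison of block traces, and from Davie the random splitting of characters. The new ingredient is a determinant estimate which detects instability at a single spatial scale, even though the total trace is negative.

\subsection*{A motivating example}
Let $Y$ be lognormal, let $0<\sigma<1$, and consider a system with one coarse and one fine mode,
\begin{equation}\label{eq:toy}
 z'=-z+Y\begin{pmatrix}\sigma^2&-\sigma\\ \sigma&-1\end{pmatrix}z .
\end{equation}
The matrix has eigenvalues $0$ and $\sigma^2-1$, so $z$ is bounded independently of $Y$. A scheme that retains only the coarse mode gives $z_1(t)=e^{-t+\sigma^2tY}z_1(0)$, which has infinite mean for $t>0$ and $z_1(0)=1$.

In this example the remedy is to keep both modes, or neither. Our kernel contains infinitely many copies of \eqref{eq:toy}, arranged in levels. The fine modes of each level are hidden at random among the coarse modes of the next, and a scheme in our class treats the two groups almost equally on average. To stabilise one level it must then partly retain the next, and a finite-rank scheme cannot do so indefinitely.

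\subsection*{Summary of main results}
We take $w=Yk$, with a deterministic kernel $k$, its integral operator $A$, and a random gain $Y\ge0$ independent of $v$. A sequence of deterministic projectors $P_n$, of finite rank $s(n)$, is called \emph{$L^q$-consistent} if $P_nz\to z$ in $L^q(D)$ for every continuous $z$.
\begin{enumerate}
\item For any $\eta\in(0,1)$ we construct a $C^\infty$ kernel with $\|k+1\|_\infty\le\eta$ and $\|e^{tA}\|_{BL(L^2)}\le1+\eta$ for $t\geq0$. For every scheme that is $L^q$-consistent with some $q>2$, and all large $n$, the operator $P_nA$ has an eigenvalue with real part at least $s(n)^{-\vartheta(s(n))}$. The function $\vartheta$ is fixed before the kernel, and may tend to infinity as slowly as we please (Proposition~\ref{prop:kernel} and Theorem~\ref{thm:unstable}).
\item With this kernel, and a randomly centred Gaussian bump as initial condition, $u$ has a deterministic bound. For every scheme as above and all large $n$, the projected solution is $L^p$-regular on all bounded time intervals if, and only if, $\E e^{cY}<\infty$ for all $c>0$. If $Y$ has no exponential moment, then $\E\|u_n(t)\|^p=\infty$ for all $p,t>0$ (Theorem~\ref{thm:moments}).
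\item The ingredients of the example are needed (Theorem~\ref{thm:sharp}). Let the spectrum of $A$ lie in the closed left half-plane, and let $v$ be $L^p$-regular. One exponential moment of $Y$ gives $L^p$-convergence, on a fixed time interval, for every strongly convergent scheme. If $\eta=0$ in the semigroup bound, all orthogonal projectors preserve the moments of $\|u(t)\|_2$. If $Y$ has all polynomial moments, then some $L^2$-consistent scheme preserves $L^p$-regularity, so no example exists for $q=2$.
\end{enumerate}

\subsection*{Overview}
Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:problem} introduces the random data and the kernel. The projected problem is studied in Section~\ref{sec:projected}, and the limits of the example in Section~\ref{sec:sharp}. We conclude in Section~\ref{sec:conclusions}. Two auxiliary proofs are given in the appendix.

\section{Mathematical setting and notation}\label{sec:setting}
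We write $\N_m=\{1,\dots,m\}$, $\|\cdot\|_q$ for the norm of $L^q(D)$, and $\ip{z}{z'}=\int_Dz\overline{z'}$. The bounded operators on a Banach space $\X$ are denoted by $BL(\X)$. Spaces and operators are real, and are complexified when we discuss spectra or apply them to complex functions. For a compact operator $A$ on an infinite-dimensional space we set
\[
 \gamma(A)=\max\{\Re\lambda:\lambda\in\operatorname{spec}A\}\ge0 .
\]
If $\gamma(A)>0$, the maximum is attained at an eigenvalue.

\begin{hypothesis}[Domain and phase space]\label{hyp:domain}
The set $D\subset\R^d$ is the closure of a nonempty bounded open set, $J=[0,T]$ with $T>0$, and $\X\in\{C(D),L^2(D)\}$.
\end{hypothesis}

As in \cite{ACDL}, the kernel space $\W$ is $C(D,L^1(D))$ if $\X=C(D)$, and $L^2(D\times D)$ if $\X=L^2(D)$. Kernels in $\W$ define compact operators on $\X$.

\begin{definition}[Scheme, and $L^q$-consistency]
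A \emph{scheme} is a sequence of deterministic projectors $P_n\in BL(\X)$ whose ranges $\X_n$ have finite dimensions $s(n)\to\infty$. For $2\le q\le\infty$, the scheme is \emph{$L^q$-consistent} if $\X_n\subset L^q(D)$ and $\|P_nz-z\|_q\to0$ for all $z\in C(D)$.
\end{definition}

\begin{remark}
The projectors may depend on the law of the data. They need not be orthogonal, interpolatory or nested. Every scheme that converges strongly in $C(D)$ is $L^\infty$-consistent, and so is averaging over the cells of partitions whose mesh size tends to zero. On an interval, Fourier truncation and interpolation at the zeros of Chebyshev polynomials are $L^q$-consistent for all finite $q$, by the theorems of M.~Riesz and of Erd\H{o}s and Feldheim, although their norms on $C(D)$ are unbounded.
\end{remark}

\section{Problem with a random gain}\label{sec:problem}
\subsection{Evolution equations in operator form}
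Hypothesis~\ref{hyp:domain} and the following one are in force throughout.

\begin{hypothesis}[Random data]\label{hyp:data}
We have $w(x,x',\omega)=Y(\omega)k(x,x')$, where $k\in\W$ and $Y$ is a random variable with values in $[0,\infty)$. The initial condition $v$ is an $\X$-valued random variable independent of $Y$.
\end{hypothesis}

Let $Az=\int_Dk(\cdot,x')z(x')\,dx'$. The projected version of \eqref{eq:NF} is $u_n'=-u_n+YP_nAu_n$ with $u_n(0)=P_nv$. Hence
\begin{equation}\label{eq:solutions}
 u(t)=e^{-t}e^{tYA}v,\qquad u_n(t)=e^{-t}e^{tYP_nA}P_nv .
\end{equation}
For $k\neq0$, \cite[Hypothesis 4.4]{ACDL} amounts to $\E e^{cY}<\infty$ for all $c>0$.

\subsection{Construction of the synaptic kernel}
Fix $\eta\in(0,1)$ and a nondecreasing unbounded function $\vartheta\colon\N\to(0,\infty)$.

We first place a system of Fourier modes inside $D$. Choose coordinates so that $0$ is an interior point. Take a real $h\in C_c^\infty((-2\pi,2\pi))$ with $\sum_{j\in\Z}h(\cdot+2\pi j)^2=1$, and set
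\[
 \chi(x)=c\,\bigl[h(Rx_1)-h(Rx_1-4\pi)\bigr]\prod_{i=2}^dh(Rx_i),
 \qquad \phi_m(x)=\chi(x)e^{\ii mRx_1},\quad m\in\Z .
\]
Here $R$ is so large that $\chi$ is supported in the interior of $D$, and $c$ is such that $\|\chi\|_2=1$. The two bumps in $x_1$ have disjoint supports, so the identity for $h$ makes $\{\phi_m\}$ orthonormal. Their opposite signs give $\ip{\phi_m}{1}=0$. Also $\overline{\phi_m}=\phi_{-m}$.

Next we select the frequencies. Let $N_l=2^{l^3}$ for $l\ge0$. Partition the positive integers into consecutive intervals $I_1,I_2,\dots$ with $|I_1|=N_1$ and $|I_{l+1}|=N_l+N_{l+1}$ for $l\geq1$. Put $M_l=\max I_{l+1}$, so that $N_{l+1}\le M_l\le4N_{l+1}$. The following lemma is a variant of the random choice in \cite{Da}.

\begin{lemma}[Choice of frequencies]\label{lem:freq}
There exist pairwise distinct integers $\mu_{lj}\in I_l$, $\nu_{lj}\in I_{l+1}$, and signs $\xi_{lj}\in\{-1,1\}$, indexed by $l\ge1$ and $j\in\N_{N_l}$, such that
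\[
 F_l(\zeta)=\frac1{N_l}\sum_{j=1}^{N_l}e^{\ii\nu_{lj}\zeta}-\frac1{N_{l+1}}\sum_{j=1}^{N_{l+1}}e^{\ii\mu_{l+1,j}\zeta},
 \qquad
 G_l(\zeta,\zeta')=\frac1{N_l}\sum_{j=1}^{N_l}\xi_{lj}e^{\ii(\mu_{lj}\zeta-\nu_{lj}\zeta')}
\]
satisfy $\|F_l\|_\infty+\|G_l\|_\infty\le Cl^{3/2}N_l^{-1/2}$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

Choose $\sigma\in(0,1)$ with $(1+\sigma^2)/(1-\sigma^2)\le1+\eta$. For $l\ge1$ and $j\in\N_{N_l}$ define
\[
 a_{lj}=\phi_{\nu_{lj}}+\sigma\xi_{lj}\phi_{\mu_{lj}},\qquad
 b_{lj}=\phi_{\nu_{lj}}-\sigma\xi_{lj}\phi_{\mu_{lj}},\qquad
 a_{l,-j}=\overline{a_{lj}},\qquad b_{l,-j}=\overline{b_{lj}} .
\]
With a parameter $\delta\in(0,1]$ to be fixed below, let
\[
 \theta_l=\max\bigl\{2,\min\{l,\vartheta(l)/3\}\bigr\},\qquad \eps_l=\delta N_l^{-\theta_l}.
\]
The sequence $\theta_l$ is nondecreasing and unbounded, and $2\le\theta_l\le2l$.

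We say that the $2N_l$ indices $\alpha=(l,j)$ with $1\le|j|\le N_l$ have \emph{level} $l$, and we write $\eps_\alpha=\eps_l$ for them. We add one index $\alpha=0$, of level $0$, with $a_0=b_0\equiv1$ and $\eps_0=1$. The kernel and its operator are
\begin{equation}\label{eq:kernel}
 k(x,x')=-\sum_\alpha\eps_\alpha a_\alpha(x)\overline{b_\alpha(x')},
 \qquad A=-\sum_\alpha\eps_\alpha\ip{\cdot}{b_\alpha}a_\alpha .
\end{equation}

\begin{proposition}[Properties of the kernel]\label{prop:kernel}
For sufficiently small $\delta$, the kernel \eqref{eq:kernel} has the following properties.
\begin{enumerate}
\item It is real and $C^\infty$, and $\|k+1\|_\infty\le\eta$.
\item The spectrum of $A$ lies in $(-\infty,0]$, and $\|e^{tA}\|_{BL(L^2)}\le1+\eta$ for all $t\ge0$.
\item There is a constant $C$ such that $\|e^{tA}z\|_\infty\le C\|z\|_{C^2(D)}$ for all $t\ge0$ and $z\in C^2(\R^d)$.
\end{enumerate}
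\end{proposition}
\begin{proof}
\textit{Statement 1.} The terms of positive level occur in conjugate pairs. The sum of their $C^r$ norms is at most $C_r\delta\sum_lN_l^{1-\theta_l}M_l^r$, which is finite for every $r$ because $\theta_l\to\infty$. We fix $\delta$ so that the bound for $r=0$ is at most $\eta$.

\textit{Statement 2.} The constants and the planes $\operatorname{span}\{a_\alpha,b_\alpha\}$, $\alpha\ne0$, are mutually orthogonal and invariant under $A$, and $A$ vanishes on the orthogonal complement of their sum. Set
\[
 \Pi_\alpha=\frac{\ip{\cdot}{b_\alpha}a_\alpha}{\ip{a_\alpha}{b_\alpha}},\qquad c_\alpha=\eps_\alpha\ip{a_\alpha}{b_\alpha}>0 .
\]
On its block, $A$ equals $-c_\alpha\Pi_\alpha$, and $\Pi_\alpha$ is a projector. The nonzero eigenvalues of $A$, in either phase space, are therefore the numbers $-c_\alpha$. On the same block
\[
 e^{tA}=e^{-c_\alpha t}I+(1-e^{-c_\alpha t})(I-\Pi_\alpha).
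\]
For $\alpha=(l,j)$ with $j>0$, the matrix of $I-\Pi_\alpha$ in the orthonormal basis $(\phi_{\nu_{lj}},\xi_{lj}\phi_{\mu_{lj}})$ is
\[
 \frac1{1-\sigma^2}\begin{pmatrix}-\sigma^2&\sigma\\-\sigma&1\end{pmatrix},
\]
which has norm $(1+\sigma^2)/(1-\sigma^2)\le1+\eta$. The conjugate blocks have the same norm, and $I-\Pi_0$ vanishes on the constants. This proves the bound.

\textit{Statement 3.} We have $e^{tA}z=z-\sum_\alpha(1-e^{-c_\alpha t})\Pi_\alpha z$. Each frequency occurs in at most one block, so
\[
 \|e^{tA}z\|_\infty\le2\|z\|_\infty+C\sum_{m\ne0}|\ip{z}{\phi_m}| .
\]
Two integrations by parts in $x_1$ give $|\ip{z}{\phi_m}|\le Cm^{-2}\|z\|_{C^2(D)}$.
\end{proof}

\section{Spatially-projected problem}\label{sec:projected}
In this section $A$ is the operator of Proposition~\ref{prop:kernel}. We first derive two estimates for a single projector, and then apply them along a scheme.

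\subsection{Estimates for a fixed projector}
Fix $q\in(2,\infty)$ and $\Lambda>0$. Let $P\in BL(\X)$ be a real projector of finite rank $s\ge1$, with range in $L^q(D)$, such that
\begin{equation}\label{eq:Lambda}
 \|Pz\|_q\le\Lambda\|z\|_\infty\qquad\text{for all complex-valued }z\in C(D).
\end{equation}
Constants denoted by $C$ may depend on $q$, $\Lambda$, $D$ and the kernel, but not on $P$, $s$ or $l$. For $l\ge1$ we introduce the averages
\[
 \beta_l=\frac1{N_l}\sum_{j=1}^{N_l}\Re\ip{P\phi_{\mu_{lj}}}{\phi_{\mu_{lj}}},
 \qquad
 \tau_l=\frac1{N_l}\sum_{j=1}^{N_l}\Re\ip{Pa_{lj}}{b_{lj}} .
\]
The number $\beta_l$ measures how much of the coarse modes of level $l$ is retained by $P$. The number $\tau_l$ measures the net inhibition left at that level. Since $P$ is real, averaging over negative $j$ gives the same value of $\tau_l$.

\begin{lemma}[Comparison of consecutive levels]\label{lem:trace}
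Under \eqref{eq:Lambda}, for all $l\ge1$,
\[
 |\tau_l-\beta_{l+1}+\sigma^2\beta_l|\le C2^{-l^2},\qquad |\beta_l|\le C(s/N_l)^{1/2}.
\]
\end{lemma}
\begin{proof}
Consider a trigonometric polynomial $G(\zeta,\zeta')=\sum_{m,m'\in\N_M}c_{mm'}e^{\ii(m\zeta-m'\zeta')}$, and set
\[
 z_\zeta=\sum_{m,m'\in\N_M}c_{mm'}e^{-\ii m'\zeta}\phi_m,\qquad
 h_\zeta=\sum_{m\in\N_M}e^{-\ii m\zeta}\phi_m .
\]
Then $z_\zeta(x)=\chi(x)G(Rx_1,\zeta)$, so $\|z_\zeta\|_\infty\le C\|G\|_\infty$. Let $q'\in(1,2)$ be the exponent conjugate to $q$. The bound $|\sum_{m\in\N_M}e^{\ii m\zeta}|\le\min\{M,\pi/|\zeta|\}$ on $[-\pi,\pi]$ gives $\|h_\zeta\|_{q'}\le CM^{1/q}$. By H\"older's inequality and \eqref{eq:Lambda},
\begin{equation}\label{eq:pairing}
 \Bigl|\sum_{m,m'}c_{mm'}\ip{P\phi_m}{\phi_{m'}}\Bigr|
 =\Bigl|\frac1{2\pi}\int_0^{2\pi}\ip{Pz_\zeta}{h_\zeta}\,d\zeta\Bigr|
 \le CM^{1/q}\|G\|_\infty .
\end{equation}
Omitting the indices $l,j$, we have
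\[
 \ip{Pa}{b}=\ip{P\phi_\nu}{\phi_\nu}-\sigma^2\ip{P\phi_\mu}{\phi_\mu}
 +\sigma\xi\ip{P\phi_\mu}{\phi_\nu}-\sigma\xi\ip{P\phi_\nu}{\phi_\mu}.
\]
Hence $\tau_l-\beta_{l+1}+\sigma^2\beta_l$ is the real part of the sum in \eqref{eq:pairing} for $M=M_l$ and
\[
 G(\zeta,\zeta')=F_l(\zeta-\zeta')+\sigma G_l(\zeta,\zeta')-\sigma\overline{G_l(\zeta',\zeta)} .
\]
By Lemma~\ref{lem:freq}, its modulus is at most $Cl^{3/2}\,2^{(l+1)^3/q-l^3/2}$. Since $q>2$, this is at most $C2^{-l^2}$.

For the second estimate, let $E$ be the $L^2$-orthogonal projector onto the range of $P$. Then $|\ip{P\phi_m}{\phi_m}|=|\ip{P\phi_m}{E\phi_m}|\le C\|E\phi_m\|_2$ and $\sum_m\|E\phi_m\|_2^2\le s$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

A negative $\tau_l$ indicates net excitation at level $l$. The projector may, however, couple this level to earlier ones, whose inhibition is far stronger. The next lemma shows that this cannot prevent instability. The strength of the earlier levels enters a determinant only through its logarithm, and these levels contain few modes.

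\begin{lemma}[Stability constrains every level]\label{lem:det}
Assume \eqref{eq:Lambda}, and let $l\geq1$. If $\gamma(PA)\le\eps_l/(2s)$, then $\tau_l\ge-C2^{-l^2}$.
\end{lemma}
\begin{proof}
The functions $b_\alpha$ are mutually orthogonal, and $\|b_\alpha\|_2$ and $\|a_\alpha\|_\infty$ are bounded uniformly in $\alpha$. By Bessel's inequality and \eqref{eq:Lambda}, there is a constant $B\ge1$, independent of $P$, such that
\begin{equation}\label{eq:bessel}
 \sum_{\alpha'}|\ip{Pa_\alpha}{b_{\alpha'}}|^2\le B^2\qquad\text{for all }\alpha .
\end{equation}
In particular $|\tau_l|\le B$. We may assume $\tau_l<0$. Set
\[
 y=\frac{|\tau_l|}{B^2\eps_l}\le\frac1{\eps_l},\qquad
 \Delta=\det\bigl((I-yPA)|_{\operatorname{ran}P}\bigr).
\]

\textit{Step 1: lower bound on $|\Delta|$.} Each of the $s$ eigenvalues $\lambda$ of $PA$ on $\operatorname{ran}P$ satisfies $|1-y\lambda|\ge1-y\gamma(PA)\ge1-1/(2s)$. Therefore $|\Delta|\ge1/2$.

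\textit{Step 2: a matrix representation.} For $r>l$, define $\Delta_r$ like $\Delta$, with the series for $A$ truncated after level $r$. That series converges in operator norm, so $\Delta_r\to\Delta$. The identity $\det(I+UV)=\det(I+VU)$ gives
\[
 \Delta_r=\det\Bigl(I+\bigl[\,y\eps_\alpha\ip{Pa_\alpha}{b_{\alpha'}}\,\bigr]_{\alpha',\alpha}\Bigr),
\]
where $\alpha',\alpha$ range over the indices of level at most $r$. By \eqref{eq:bessel}, the Euclidean norm $\rho_\alpha$ of column $\alpha$ of this matrix satisfies
\begin{equation}\label{eq:column}
 \rho_\alpha^2\le1+2y\eps_\alpha\Re\ip{Pa_\alpha}{b_\alpha}+y^2\eps_\alpha^2B^2\le(1+y\eps_\alpha B)^2 .
\end{equation}

\textit{Step 3: upper bound on $|\Delta|$.} Hadamard's inequality gives $|\Delta_r|\le\prod_\alpha\rho_\alpha$. We split the product into three groups.

For the $2N_l$ columns of level $l$ we use the first inequality in \eqref{eq:column} and $1+a\le e^a$. Their product is at most
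\[
 \exp\bigl(N_l(2y\eps_l\tau_l+y^2\eps_l^2B^2)\bigr)=\exp(-N_l\tau_l^2/B^2).
\]

There are at most $5N_{l-1}$ columns of lower level. Since $\theta_l\le2l$, each has norm at most $1+B/\eps_l\le e^{Cl^4}$. Their product is at most $\exp(Cl^4N_{l-1})$.

For a level $i>l$ we have $y\eps_i\le\eps_i/\eps_l\le(N_l/N_i)^2$, because $\theta_i\ge\theta_l\ge2$. The product over all higher levels is thus at most
\[
 \exp\Bigl(2B\sum_{i>l}\frac{N_l^2}{N_i}\Bigr)\le\exp\Bigl(4B\frac{N_l^2}{N_{l+1}}\Bigr)\le\exp(4BN_{l-1}).
\]

Letting $r\to\infty$ and using Step 1, we find $N_l\tau_l^2\le Cl^4N_{l-1}$. Hence
\[
 \tau_l^2\le Cl^42^{-3l^2+3l}\le C2^{-2l^2}.\qedhere
\]
\end{proof}

\subsection{Spurious growth and loss of $L^p$-regularity}
Together, the two lemmas say that a stable projector which retains one level satisfies $\beta_{l+1}\ge\sigma^2\beta_l$ at all later levels, up to small errors. Finite rank forces $\beta_l$ to decay much faster than this.

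\begin{theorem}[Lower bound on the spurious growth rate]\label{thm:unstable}
Let $A$ be the operator of Proposition~\ref{prop:kernel}, and let $\{P_n\}$ be a scheme that is $L^q$-consistent for some $q\in(2,\infty]$. Then there exists $n_0$ such that
\[
 \gamma_n:=\gamma(P_nA)\ge s(n)^{-\vartheta(s(n))}>0\qquad\text{for all }n\ge n_0 .
\]
\end{theorem}
\begin{proof}
Since $D$ is bounded, we may assume $q<\infty$. Each $P_n$ is bounded from $C(D)$ to $L^q(D)$, because all norms on $\X_n$ are equivalent. By the uniform boundedness principle, \eqref{eq:Lambda} holds for all $P_n$ with the same $\Lambda$. Write $s=s(n)$, and let $L$ be the least integer with $N_L\ge s^2$. Then $L\to\infty$ as $n\to\infty$.

\textit{Step 1: a consequence of slow growth.} Suppose that $L\geq2$ and
\begin{equation}\label{eq:slow}
 \gamma_n\le\frac{\eps_{L-1}}{2s}.
\end{equation}
The sequence $\eps_l$ decreases, so Lemma~\ref{lem:det} applies to $P=P_n$ for all $1\le l<L$. Combining it with Lemma~\ref{lem:trace}, we obtain
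\[
 \beta_l\le\sigma^{-2}\beta_{l+1}+C2^{-l^2}\quad(1\le l<L),
 \qquad
 \beta_L\le CN_L^{-1/4}\le C2^{-L^2}.
\]
Iterating from $L$ downwards gives
\begin{equation}\label{eq:betasmall}
 \beta_l\le C\sum_{i\ge0}\sigma^{-2i}2^{-(l+i)^2}\le C_*2^{-l^2}\qquad(1\le l<L),
\end{equation}
where $C_*$ is independent of $l$ and $n$.

\textit{Step 2: consistency excludes slow growth.} Fix $l$ with $C_*2^{-l^2}\le1/2$. Consistency implies $\ip{P_n\phi_m}{\phi_m}\to1$ for each $m$, so $\beta_l\to1$ as $n\to\infty$. For all large $n$ we therefore have $L>l$ and $\beta_l>1/2$. This contradicts \eqref{eq:betasmall}, so \eqref{eq:slow} fails for all large $n$.

\textit{Step 3: the rate.} By definition $N_{L-1}<s^2$, which also implies $L-1\le s$. For large $s$ we have $\theta_{L-1}\le\theta_s\le\vartheta(s)/3$. Since $\vartheta(s)\to\infty$, for all large $n$
\[
 \gamma_n>\frac{\eps_{L-1}}{2s}\ge\frac\delta2\,s^{-1-2\vartheta(s)/3}\ge s^{-\vartheta(s)} .\qedhere
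\]
\end{proof}

To pass from eigenvalues to moments, we need an initial condition that excites the unstable mode of every scheme. We take the finite-dimensional noise
\begin{equation}\label{eq:v}
 v(x,\omega)=\exp\bigl(-|x-S(\omega)|^2\bigr),\qquad S\sim\mathcal U([0,1]^d)\text{ independent of }Y .
\end{equation}

\begin{theorem}[Loss of moments under projection]\label{thm:moments}
Let $k$ be the kernel of Proposition~\ref{prop:kernel}, and let $v$ be given by \eqref{eq:v}.
\begin{enumerate}
\item (Exact problem): For every law of $Y\ge0$ we have $u\in L^\infty(\Omega,C^0(J,\X))$. If $Y\in L^p(\Omega)$ with $1\le p<\infty$, then $u\in L^p(\Omega,C^1(J,\X))$.
\item (Projected problem): Let $\{P_n\}$ be $L^q$-consistent for some $q>2$, and let $n\ge n_0$, with $n_0$ as in Theorem~\ref{thm:unstable}. For every $p>0$ there exists $c_{n,p}>0$ such that
\begin{equation}\label{eq:momentlower}
 \E\|u_n(t)\|_\X^p\ge c_{n,p}\,e^{-pt}\,\E e^{p\gamma_ntY}\qquad\text{for all }t\ge0 .
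\end{equation}
For $1\le p<\infty$, we have $u_n\in L^p(\Omega,C^1([0,T],\X))$ for every $T>0$ if, and only if, $\E e^{cY}<\infty$ for every $c>0$. If $\E e^{cY}=\infty$ for every $c>0$, as for a lognormal gain, then
\[
 \E\|u_n(t)\|_\X^p=\E\|u_n(t)-u(t)\|_\X^p=\infty\qquad\text{for all }p>0,\ t>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Statement 1.} The realisations of $v$ are uniformly bounded in $C^2(D)$. By \eqref{eq:solutions} and Proposition~\ref{prop:kernel}, $\|u(t)\|_\infty\le Ce^{-t}$ with a deterministic $C$. The equation then gives $\|u'(t)\|_\infty\le C(1+Y)$.

\textit{Statement 2.} Let $\lambda$ be an eigenvalue of $P_nA$ with $\Re\lambda=\gamma_n>0$. Its eigenvectors lie in $\X_n$, so there is a nonzero linear functional $\ell$ on the complexification of $\X_n$ with $\ell(P_nAz)=\lambda\ell(z)$ for $z\in\X_n$. By \eqref{eq:solutions},
\[
 |\ell(u_n(t))|=e^{-t+\gamma_ntY}|\Psi(S)|,\qquad
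 \Psi(x_0):=\ell\bigl(P_ne^{-|\cdot-x_0|^2}\bigr).
\]
The function $\Psi$ is real-analytic on $\R^d$. Suppose that it vanishes on $[0,1]^d$, and hence everywhere. Differentiating $e^{|x_0|^2}\Psi(x_0)$ at the origin shows that $\ell\circ P_n$ annihilates every polynomial multiple of $e^{-|x|^2}$. These functions are dense in $\X$, so $\ell=0$, a contradiction. Thus $\E|\Psi(S)|^p>0$, and independence gives \eqref{eq:momentlower}.

The necessity of all exponential moments follows from \eqref{eq:momentlower}. Their sufficiency follows from $\|u_n\|_{C^1(J,\X)}\le C_n(1+Y)e^{T\|P_nA\|Y}$. The last assertion follows from \eqref{eq:momentlower} and the boundedness of $u$.
\end{proof}

\begin{remark}[Consequence for UQ schemes]
Let $Y$ be lognormal, and fix $n\ge n_0$ and $p,t>0$. The quantity $\|u_n(t)\|_\X^p$ is a continuous nonnegative function of $(Y,S)$. Its integrals against probability measures converging weakly to the law of $(Y,S)$ therefore tend to infinity. This applies to tensor Gauss rules in $(\log Y,S)$ and, almost surely, to Monte Carlo averages. Refining the stochastic discretisation makes the computed moments diverge.
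\end{remark}

\begin{remark}[Optimality of the rate]
In general $\vartheta$ cannot be replaced by a constant. Let $D=[-1,1]$, and let $P_n$ be Chebyshev interpolation. For any smooth kernel, $\|A-P_nA\|_{BL(L^2)}=O(s(n)^{-r})$ for every $r$. If $\|e^{tA}\|_{BL(L^2)}\le1+\eta$ for $t\geq0$, then Duhamel's formula and Gr\"onwall's lemma give $\gamma(P_nA)\le(1+\eta)\|A-P_nA\|_{BL(L^2)}$.
\end{remark}

\section{Conditions under which moments survive}\label{sec:sharp}
We now return to a general kernel, and show that none of the three restrictions in the example can be dropped: the heavy tail, the condition $\eta>0$, and the condition $q>2$. The first two are settled by standard semigroup estimates. For the third we use the theorems of Ringrose and Erdos on nests of invariant subspaces. The connection between nests and trace obstructions in Banach spaces is due to Figiel and Johnson \cite{FJ}.

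\begin{proposition}[Projectors adapted to a compact operator on $L^2$]\label{prop:L2}
For every compact operator $A$ on $L^2(D)$ there is a scheme, with possibly non-orthogonal projectors, such that $P_nz\to z$ for all $z\in L^2(D)$ and every nonzero eigenvalue of $P_nA$ is an eigenvalue of $A$.
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\begin{theorem}[Preservation of moments]\label{thm:sharp}
Let $k\in\W$ be arbitrary, let $1\le p<\infty$, and let $v\in L^p(\Omega,\X)$.
\begin{enumerate}
\item (One exponential moment): Assume $\E e^{cY}<\infty$ for some $c>pT\gamma(A)$, and $P_nz\to z$ for all $z\in\X$. Then $u_n\in L^p(\Omega,C^1(J,\X))$ for all large $n$, and $u_n\to u$ in this space.
\item (Contractive coupling): Assume $\X=L^2(D)$ and $\|e^{tA}\|_{BL(L^2)}\le1$ for $t\ge0$. For orthogonal projectors, including the $L^\infty$-consistent cell averages, $\|u_n(t)\|_2\le\|v\|_2$ for all $t\ge0$.
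\item (The case $q=2$): Assume $\X=L^2(D)$, $\gamma(A)=0$, and $\E Y^r<\infty$ for all $r>0$. Then there is an $L^2$-consistent scheme with $u_n\in L^p(\Omega,C^1(J,\X))$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Statement 1.} Choose $\rho>0$ with $pT(\gamma(A)+2\rho)<c$. There is $M\geq1$ with $\|e^{tA}\|\le Me^{(\gamma(A)+\rho)t}$ for $t\ge0$. Compactness of $A$ gives $\|P_nA-A\|\to0$. Once $M\|P_nA-A\|\le\rho$, Duhamel's formula and Gr\"onwall's lemma give $\|e^{tP_nA}\|\le Me^{(\gamma(A)+2\rho)t}$. Since $\sup_n\|P_n\|<\infty$, for such $n$
\[
 \|u\|_{C^1(J,\X)}+\|u_n\|_{C^1(J,\X)}\le C(1+Y)e^{(\gamma(A)+2\rho)TY}\|v\|_\X .
\]
The right-hand side is in $L^p(\Omega)$, by independence. By \eqref{eq:solutions}, $u_n\to u$ in $C^1(J,\X)$ for each $\omega$, and dominated convergence applies.

\textit{Statement 2.} Contractivity implies $\ip{Az}{z}\le0$ for real $z$. Hence $\ip{P_nAu_n}{u_n}=\ip{Au_n}{u_n}\le0$, and $\|u_n(t)\|_2$ is nonincreasing.

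\textit{Statement 3.} For the scheme of Proposition~\ref{prop:L2}, all eigenvalues of $P_nA$ on $\X_n$ have nonpositive real part. The Jordan form gives $\|e^{tP_nA}|_{\X_n}\|\le C_n(1+t)^{s(n)}$. Thus $\|u_n\|_{C^1(J,\X)}\le C_{n,T}(1+Y)^{s(n)+1}\|v\|_\X$, which is in $L^p(\Omega)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have shown that the exponential moment condition of \cite{ACDL} is exactly what is needed for the $L^p$-regularity, on all bounded time intervals, of the fine projections of one smooth inhibitory neural field. This holds for every deterministic scheme that is $L^q$-consistent with some $q>2$, although the exact solution is bounded for every nonnegative gain. The two phase spaces of that theory also behave differently for lognormal gains. For a kernel with $\gamma(A)=0$, some strongly convergent scheme preserves integrability in $L^2(D)$, whereas in $C(D)$ there may be none.

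The kernel was designed to exhibit an obstruction, and we do not claim that it is typical. The spurious growth rates are small and the divergence comes from rare values of the gain, so it may go unnoticed in a simulation. The lower bound does not cover schemes that add damping, truncate the gain, choose the projector separately for each sample, or replace the integral by a quadrature rule. It also does not apply to bounded firing rates, for which \cite{ACDL} requires only polynomial moments. It remains open whether the kernel can be chosen real-analytic on a one- or two-dimensional cortex.

\appendix
\section{Additional proofs}\label{sec:appendix}
\begin{proof}[Proof of Lemma~\ref{lem:freq}]
Let $Z$ be the average of $N$ independent complex random variables of modulus at most $1$. Hoeffding's inequality, applied to the real and imaginary parts, gives
\[
 \mathbb P(|Z-\E Z|>r)\le4e^{-Nr^2/4}.
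\]
Now let $Z$ be the average of $N_l$ independent random trigonometric monomials of modulus $1$, in one or two variables, with frequencies bounded by $M_l$. Take a grid with $M_l^2$ equispaced points per variable, and $r=6(N_l^{-1}\log M_l)^{1/2}$. The probability that $|Z-\E Z|>r$ at some grid point is at most $4M_l^4M_l^{-9}<1$. The partial derivatives of $Z-\E Z$ are bounded by $2M_l$. With positive probability, therefore,
\begin{equation}\label{eq:hoeffding}
 \|Z-\E Z\|_\infty\le r+C/M_l\le Cl^{3/2}N_l^{-1/2}.
\end{equation}

Split $I_{l+1}$ into $N_l$ sets of equal size, and draw $\nu_{lj}$ uniformly from the $j$th set, independently. Enumerate the remaining $N_{l+1}$ elements as $\mu_{l+1,j}$, and enumerate $I_1$ as $\mu_{1j}$. For $Z(\zeta)=N_l^{-1}\sum_je^{\ii\nu_{lj}\zeta}$, the mean $\E Z(\zeta)$ is the average of $e^{\ii m\zeta}$ over $m\in I_{l+1}$. Consequently
\[
 F_l=(1+N_l/N_{l+1})(Z-\E Z).
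\]
For each $l$ we fix an outcome satisfying \eqref{eq:hoeffding}. With all frequencies fixed, we draw independent symmetric signs $\xi_{lj}$ and apply \eqref{eq:hoeffding} to $Z=G_l$, which has mean zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:L2}]
We use three classical facts about a separable complex Hilbert space. A \emph{nest} is a chain of closed subspaces which contains the two trivial subspaces and is closed under intersections and closed spans. Its \emph{gaps} are the spaces $\mathcal N\ominus\mathcal N_-$, where $\mathcal N_-\subsetneq\mathcal N$ are consecutive members.
\begin{itemize}
\item[(a)] The compression of a compact operator to the orthogonal complement of its generalised eigenvectors with nonzero eigenvalues is quasinilpotent \cite[Chapter I, Lemma 4.2]{GK}.
\item[(b)] (Ringrose.) If a compact operator leaves invariant a nest all of whose gaps are one-dimensional, then its nonzero eigenvalues are its nonzero compressions to the gaps \cite[Chapter 3]{Dav}.
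\item[(c)] (Erdos.) For every nest there is a sequence of finite-rank contractions which leave it invariant and converge strongly to $I$ \cite[Chapter 3]{Dav}.
\end{itemize}

\textit{Step 1: finite-rank contractions with the required spectrum.} Let $\mathcal M_n$ be spanned by the real and imaginary parts of the generalised eigenvectors of $A$ with $|\lambda|\ge1/n$. This space is finite-dimensional and invariant. Let $\mathcal M$ be the closure of $\bigcup_n\mathcal M_n$, and let $A_0$ be the compression of $A$ to $\mathcal M^\perp$. It is quasinilpotent by (a). Choose a maximal chain of closed $A_0$-invariant subspaces of the real space $\mathcal M^\perp$. Its complexification is a nest.

The compression $G$ of $A_0$ to a gap of the real chain is compact and quasinilpotent, and it has no nontrivial closed invariant subspace. Hilden's argument \cite{Mi}, which we recall to cover real scalars, shows that $G=0$. Otherwise there is an open ball $\mathcal B$ with $0\notin\overline{G\mathcal B}$, and hence $0\notin\overline{\mathcal B}$. Every nonzero vector is cyclic, so the compact set $\overline{G\mathcal B}$ is covered by finitely many sets $\pi_i(G)^{-1}\mathcal B$, with real polynomials $\pi_i$. Starting from $z\in\mathcal B$, we obtain vectors $\pi_{i_m}(G)\cdots\pi_{i_1}(G)G^mz\in\mathcal B$ of norm at most $C^m\|G^m\|\|z\|\to0$. This is a contradiction. So $G=0$, and the gap is one-dimensional.

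Let $R_n$ be the contractions given by (c). Averaging each with its complex conjugate, we may take them real. The operator $R_nA_0$ leaves the nest invariant and has zero compression to each gap, so by (b) it has no nonzero eigenvalue. Define $Q_n$ as the orthogonal projector onto $\mathcal M_n$ on $\mathcal M$, and as $R_n$ on $\mathcal M^\perp$. These finite-rank contractions converge strongly to $I$. The range of $Q_nA$ lies in $\mathcal M_n\oplus\mathcal M^\perp$, where $Q_nA$ is block triangular with diagonal blocks $A|_{\mathcal M_n}$ and $R_nA_0$. Its nonzero eigenvalues are therefore eigenvalues of $A$.

\textit{Step 2: auxiliary vectors.} We claim that every closed subspace $\mathcal Z$ of finite codimension contains $e,e'$ with
\[
 \|e\|_2\le2,\qquad\|e'\|_2\le2,\qquad\ip{e}{e'}=1,\qquad\ip{Ae}{e'}=0 .
\]
Let $A_{\mathcal Z}$ be the compression of $A$ to $\mathcal Z$, and let $z\in\mathcal Z$ be a unit vector. If $A_{\mathcal Z}z=0$, take $e=e'=z$. Otherwise choose an orthonormal sequence $z_j\in\mathcal Z$ orthogonal to $z$ and $A_{\mathcal Z}z$. By compactness, $A_{\mathcal Z}(z+z_j)\to A_{\mathcal Z}z\ne0$. The component $r_j$ of $z_j$ orthogonal to $A_{\mathcal Z}(z+z_j)$ thus satisfies $\|r_j-z_j\|_2\to0$. For large $j$, the vectors $e=z+z_j$ and $e'=r_j/\ip{e}{r_j}$ prove the claim.

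\textit{Step 3: from contractions to projectors.} Fix $Q=Q_n$. Let $\mathcal F$ be the sum of the ranges of $Q$ and $Q^*$, and let $E$ be the orthogonal projector onto $\mathcal F$, so that $Q=EQE$. Use Step 2 successively to choose $\dim\mathcal F$ pairs $e_i,e_i'$, each orthogonal to $\mathcal F+A\mathcal F+A^*\mathcal F$ and to $e_j,e_j',Ae_j,A^*e_j'$ for all $j<i$. Let $U$ and $V$ map an orthonormal basis of $\mathcal F$ to $(e_i)$ and $(e_i')$, respectively, and vanish on $\mathcal F^\perp$. Then $\|U\|,\|V\|\le2$ and
\[
 V^*U=E,\qquad EU=V^*E=EAU=V^*AE=V^*AU=0 .
\]
Set $K_1=Q+U(E-Q)$, $K_2=E+V^*$ and $P_n=K_1K_2$. The identities above give
\[
 K_2K_1=E,\qquad K_2AK_1=EAQ .
\]
The first shows that $P_n$ is a projector of rank $\dim\mathcal F$. By the second, $P_nA$ has the same nonzero eigenvalues as $EAQ$, and hence as $QEA=QA$. Finally,
\[
 P_nz-z=(UE+K_1V^*-I)(z-Q_nz),
\]
so $\|P_nz-z\|_2\le13\|z-Q_nz\|_2\to0$. Strong convergence also forces the ranks to tend to infinity.
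\end{proof}

\end{document}
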